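# Limits of the ExSep test when the dependence between z-scores is unknown

Claude

*Autonomous unpublished manuscript*

**Abstract.** The ExSep test of cGAUGE asks whether some genetic variants are associated with an outcome but lose the association after adjustment for an exposure. Its problem statement leaves the joint distribution of the two z-scores unknown, while the test assumes a mixture of bivariate normals. We determine what is possible without this assumption, for independent variants with known null and non-null densities. First, with unit variances, a normal mixture is *exactly equal* to a null distribution if its ExSep variants are few enough and no more frequent than variants that gain an association. Second, for sparse mixtures of this kind with a common non-null mean and a common correlation in $[0,1)$, we find the sharp detection boundary. Thresholding individual variants attains it, so detecting that ExSep variants exist is no easier than naming some. Third, for arbitrary densities shared by the two scans and small non-null fractions, a two-threshold count is minimax optimal up to a constant factor.

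## 1 Notation and background

This section describes the testing problem of Amar et al. [1] and the earlier work closest to ours.

**General notation.** We write $\phi$, $\Phi$ and $\bar\Phi=1-\Phi$ for the standard normal density, distribution function and tail. For a measure $E$ on the plane, $E^{(1)}$ and $E^{(2)}$ are its margins, and $E^\top$ is its image when the coordinates are exchanged. The total mass of a nonnegative measure is $|E|$. Measures are identified with their densities when these exist. Constants $c,C>0$ may change between lines.

**ExSep.** Suppose that a variant is associated with a trait $Y$ but is independent of $Y$ given a trait $X$. Under the assumptions of Theorem 2.3 in [1], there is then a directed path from $X$ to $Y$. Two ways to find such variants are compared in [1]. The *naive count* applies a threshold to each of the two association scans. The *model selection test* pools all variants by fitting four bivariate normals to their pairs of z-scores. Section 3.1 of [1] poses the problem with a two-groups model [2] for each scan and an unknown joint distribution. Bivariate normality is added in Section 3.2 of [1]. We ask how far any test can improve on the naive count in the problem as first posed.

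**Detection boundaries.** Ingster [3] and Donoho and Jin [4] found the detection boundary for one sparse normal mixture. There, pooling detects signals that are too weak to be identified individually. Boundaries for paired statistics were obtained by Zhao, Cai and Li [5] and by Arias-Castro, Huang and Verzelen [6], but their null hypotheses make the two statistics independent. Empirical Bayes replicability analysis [7] takes them to be independent given the labels. We know of no earlier boundary that leaves this dependence unrestricted.

**Latent classes and given margins.** Sensitivity to within-class dependence is familiar in diagnostic testing [8]. The existence of a submeasure with given margins is a classical question [9], which also underlies the theory of coherent opinions [10, 11]. Our lower bounds construct such submeasures, using the alternating paths of matching theory. Our upper bound combines the intersection-union principle [12] with the BY procedure [13], analyzed as in [14].

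## 2 ExSep testing without a model for the dependence

### 2.1 Input data

We observe pairs $(z_1^i,z_2^i)$ for $m$ variants. The first score measures association with $Y$, and the second measures association with $Y$ after adjustment for $X$. Unobserved labels $h_1^i,h_2^i\in\{0,1\}$ indicate which associations are real. An *ExSep variant* has labels $(1,0)$.

### 2.2 Assumptions

The variants are independent and identically distributed. Given both labels, $z_k$ has a known density $f_{k,h_k}$. The law of a pair is therefore

$$\mathbb P=w_{00}\mathbb Q_{00}+w_{01}\mathbb Q_{01}+w_{10}\mathbb Q_{10}+w_{11}\mathbb Q_{11},\tag{1}$$

where $\mathbb Q_{jk}$ has margins $f_{1,j}$ and $f_{2,k}$. The weights are unknown, and so is the dependence within each $\mathbb Q_{jk}$. We write $\varepsilon=w_{10}$ and $\theta=w_{01}+w_{11}$.

**Definition 2.1.** A law is *null* if it has a representation (1) with $w_{10}=0$. It is a *normal mixture* if it has a representation in which each $\mathbb Q_{jk}$ is bivariate normal, with mean $(j\mu_1,k\mu_2)$, unit variances and correlation $\rho_{jk}\in(-1,1)$. Here $\mu_1,\mu_2>0$.

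Normal mixtures are the unit-variance case of the family fitted in [1]. A test is valid under unknown dependence if it keeps its level on every null law.

### 2.3 Relabeling variants

Our lower bounds change the labels of variants while leaving almost all scores in place. Variants labeled $(1,0)$, and equally many labeled $(0,1)$, are reassigned to $(0,0)$ or $(1,1)$. An exchange $M$ between these last two classes then restores the margins.

**Lemma 2.1.** Let $\varepsilon\le w_{01}$. Take decompositions into nonnegative measures

$$\varepsilon\mathbb Q_{10}=E_0+E_1+E_2,\qquad \varepsilon\mathbb Q_{01}=D_0+D_1+D_2,\qquad |E_2|=|D_2|=\delta .$$

Suppose that a signed measure $M$ satisfies $-w_{11}\mathbb Q_{11}\le M\le w_{00}\mathbb Q_{00}$ and

$$M^{(1)}=E_0^{(1)}-D_1^{(1)},\qquad M^{(2)}=D_0^{(2)}-E_1^{(2)}.\tag{2}$$

Then some null law is within total variation distance $2\delta$ of $\mathbb P$.

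*Proof.* Define the following nonnegative measures, omitting the last terms if $\delta=0$:

$$N_0=w_{00}\mathbb Q_{00}-M+E_0+D_0+\delta^{-1}D_2^{(1)}\otimes E_2^{(2)},$$

$$N_1=w_{11}\mathbb Q_{11}+M+E_1+D_1+\delta^{-1}E_2^{(1)}\otimes D_2^{(2)}.$$

By (2), the margins of $N_h$ are $(w_{hh}+\varepsilon)f_{1,h}$ and $(w_{hh}+\varepsilon)f_{2,h}$. Hence $N_0+N_1+(w_{01}-\varepsilon)\mathbb Q_{01}$ is null. It is obtained from $\mathbb P$ by replacing $E_2+D_2$ with another measure of mass $2\delta$. $\square$

In the *symmetric case*, the scans share their densities and $\mathbb Q_{01}=\mathbb Q_{10}^\top$. We then take $D_j=E_j^\top$, so that (2) holds for any symmetric $M$ with margin $E_0^{(1)}-E_1^{(2)}$.

### 2.4 Normal mixtures that are null

**Theorem 2.1. (Exact equality)** Fix the means and the four correlations of a normal mixture. There is $c>0$ such that the mixture is a null law whenever

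$$w_{10}\le\min\{w_{01},\,cw_{00},\,cw_{11}\}.$$

*Proof.* Let $E_0,D_0$ be the restrictions of $\varepsilon\mathbb Q_{10},\varepsilon\mathbb Q_{01}$ to $\{z_1+z_2\le0\}$. Let $E_1,D_1$ be the remainders, so that $\delta=0$. Put $\ell_k=\min(f_{k,0},f_{k,1})$. We have

$$E_0^{(1)}(x)=\varepsilon f_{1,1}(x)\,\mathbb Q_{10}(z_2\le -x\mid z_1=x).$$

Since $\rho_{10}>-1$, the last factor is $O(e^{-cx^2})$ as $x\to\infty$. Also $f_{1,1}/f_{1,0}=e^{\mu_1x-\mu_1^2/2}$. Thus $E_0^{(1)}\le C\varepsilon\ell_1$. Reflecting or exchanging the coordinates gives the corresponding bound for the other three terms in (2). The required margins $g_1,g_2$ of $M$ therefore satisfy $|g_k(x)|\le\lambda\ell_k(x)$ with $\lambda=C\varepsilon$. Both have integral $|E_0|+|D_0|-\varepsilon$.

We first match the tails. Let $g$ be the restriction of $g_1$ to $\{|x|>b\}$, for a large constant $b$, and set

$$M_1(x,y)=\tfrac12g_+(x)\mathbf 1\{|y-\rho_{00}x|\le1\}-\tfrac12g_-(x)\mathbf 1\{|y-\rho_{11}x|\le1\}.$$

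On the first strip $\mathbb Q_{00}(x,y)\ge cf_{1,0}(x)$, and on the second $\mathbb Q_{11}(x,y)\ge cf_{1,1}(x)$. Hence

$$-C\lambda\mathbb Q_{11}\le M_1\le C\lambda\mathbb Q_{00}.\tag{3}$$

The first margin of $M_1$ is $g$. Choose $\bar\rho\in(0,1)$ that exceeds $|\rho_{00}|$ and $|\rho_{11}|$. The second margin satisfies

$$|M_1^{(2)}(y)|\le\lambda\int_{\bar\rho|x|\ge|y|-1}\phi(x)\,dx .$$

This is at most $\lambda$ everywhere. For large enough $b$, it is at most $\lambda\ell_2(y)/2$ on $\{|y|>b\}$.

Construct $M_2$ from $g_2$ in the same way, and subtract the margins of $M_1+M_2$ from $(g_1,g_2)$. Outside $[-b,b]$ the residuals are bounded by $\lambda\ell_k/2$. Inside, they have changed by at most $\lambda$. Repeat with $\lambda/2,\lambda/4,\ldots$. The resulting series converges in $L^1$ and satisfies (3) with a larger constant.

The final residuals $e_1,e_2$ are supported on $[-b,b]$, are bounded by $3\lambda$, and have equal integrals. With $U$ uniform on $[-b,b]$, they are the margins of

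$$e_1\otimes U+U\otimes e_2-\Big(\int e_1\Big)U\otimes U.$$

This measure also satisfies (3), since normal densities are bounded below on a square. Adding it to the series gives $M$. Lemma 2.1 applies once $C\varepsilon\le\min(w_{00},w_{11})$. $\square$

Any test that is consistent against one of these mixtures therefore has type I error tending to one at a fixed null law. The condition $w_{10}\le w_{01}$ is necessary, because the margins identify $w_{10}-w_{01}$.

Equality survives if independent bivariate normal noise is added to all scores. Thus, with inflated variances, the example also covers normal sampling noise combined with variant-level random effects of unknown dependence.

For comparison, bivariate normality makes very small ExSep fractions detectable, even with unknown correlations.

**Lemma 2.2.** Consider only normal mixtures with $\mu_1=\mu_2=\mu$, where $\mu$ is bounded away from zero. If $\varepsilon\sqrt m\to\infty$, then $w_{10}=0$ can be tested against $w_{10}\ge\varepsilon$ with both errors tending to zero.

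*Proof.* Let $T=\operatorname{sign}(z_1-z_2+\mu)\sin\big(\pi(z_1+z_2)/(2\mu)\big)$. Within each component, $z_1+z_2$ and $z_1-z_2$ are independent. The sine has mean zero under $\mathbb Q_{00}$ and $\mathbb Q_{11}$, and the sign has mean zero under $\mathbb Q_{01}$. Under $\mathbb Q_{10}$, the mean of $T$ is at least $(2\Phi(\mu)-1)e^{-\pi^2/(2\mu^2)}$. Since $|T|\le1$, Chebyshev's inequality for its average proves the claim. $\square$

## 3 The detection boundary

### 3.1 Problem definition

We now ask how strong the associations must be for a valid test to succeed when the data really follow a normal mixture. Fix $0\le\beta<\gamma<1$, $a>0$ and $\rho\in[0,1)$, and put $L=\sqrt{2\log m}$. Let $\mathbb P_m$ be a normal mixture with all four correlations equal to $\rho$ and

$$\mu_1=\mu_2=\mu=aL,\qquad w_{10}=m^{-\gamma},\qquad w_{11}=\tfrac14m^{-\beta},\qquad w_{10}\le w_{01}\le w_{11}.$$

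Define the symmetric quadratic form

$$q(x,y)=x^2+\frac{(y-\rho x)^2}{1-\rho^2},$$

which satisfies $q(x,y)\ge\max(x^2,y^2)$.

**Definition 3.1.** The *ExSep boundary* is

$$a^*(\beta,\gamma,\rho)=\min_{q(x,y)\le1-\gamma}\ \max\Big\{\sqrt{\gamma+q(x,y)}-x,\ \sqrt{\gamma-\beta+q(x,y)}+y\Big\}.$$

This is a convex program in two variables. Its first term gives

$$a^*\ge1-\sqrt{1-\gamma}>0.\tag{4}$$

For $\beta=0$, symmetry and convexity allow us to take $y=-x$, which gives

$$a^*(0,\gamma,\rho)=\begin{cases}\sqrt{(1+\rho)\gamma/2},&\gamma\le(1+\rho)/2,\\[2pt] 1-\sqrt{(1-\rho)(1-\gamma)/2},&\gamma>(1+\rho)/2.\end{cases}$$

Theorems 3.1 and 3.2 show that valid tests can detect $\mathbb P_m$ when $a>a^*$ and cannot when $a<a^*$. In contrast, if $\gamma<1/2$ and bivariate normality is assumed, Lemma 2.2 succeeds for every $a>0$.

### 3.2 Above the boundary

The following procedure chooses the thresholds of the naive count from the data. It uses $\mu$ but not $\beta$, $\gamma$ or $\rho$. Put $\alpha=1/\log m$ and $H_m=\sum_{j\le m}1/j$.

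1. **Bound the non-null fraction.** With $Z=\max_i z_2^i$, set $\hat\theta=\log(1/\alpha)/\big(m\bar\Phi(Z-\mu)\big)$.
2. **Score each variant.** Set $p_i=2\max\{\bar\Phi(z_1^i),\ \hat\theta\,\Phi(z_2^i-\mu)\}$.
3. **Apply BY.** Report the $k$ variants with the smallest $p_i$, where $k$ is the largest index with $p_{(k)}\le\alpha k/(mH_m)$. Reject the null hypothesis if any variant is reported.

**Theorem 3.1. (Upper bound)** Under every law (1) with $f_{k,h}(x)=\phi(x-h\mu)$, the reported list has false discovery rate at most $2\alpha$. In particular, the test has level $2\alpha$ on all null laws. If $a>a^*$, the list is nonempty with probability tending to one under $\mathbb P_m$.

*Proof.* For $\theta>0$, the event $\hat\theta<\theta$ requires that no variant has both $h_2=1$ and $\bar\Phi(z_2-\mu)\le\log(1/\alpha)/(m\theta)$. It is impossible if this threshold is at least one. Otherwise its probability is at most $(1-\log(1/\alpha)/m)^m\le\alpha$.

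Let $\tilde p_i$ be the score computed with $\theta$ in place of $\hat\theta$. A variant that is not ExSep has $h_1=0$ or $h_2=1$, so

$$\Pr(\tilde p_i\le s,\ i\text{ is not ExSep})\le s/2+s/2=s.\tag{5}$$

Put $j_i=\lceil mH_m\tilde p_i/\alpha\rceil$. When $\hat\theta\ge\theta$, every reported variant has $j_i\le k$. The false discovery proportion is then at most the sum of $\mathbf 1\{j_i\le m\}/j_i$ over the variants that are not ExSep. Each term is a nonincreasing function of $\tilde p_i$. By (5), its expected contribution is at most $\sum_{j\le m}\alpha/(jmH_m)=\alpha/m$. This proves the first claim.

Now let $a>a^*$. By continuity there are $x,y$ and $\eta>0$ such that $\ell:=\gamma+q(x,y)<1-\eta$ and

$$a+x>\sqrt{\ell+2\eta},\qquad a-y>\sqrt{\ell-\beta+2\eta}.$$

By (4), $a+\sqrt{1-\beta}>1$. A union bound therefore gives $Z/L\le a+\sqrt{1-\beta}+o_P(1)$, and hence $\hat\theta\le m^{-\beta+\eta}$ with probability tending to one. On this event, each variant in the rectangle $\{z_1>L(a+x),\ z_2<Ly\}$ has $p_i\le2m^{-\ell-\eta}$.

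Integrating $w_{10}\mathbb Q_{10}$ near the corner shows that the rectangle has probability at least $m^{-\ell-o(1)}$. With probability tending to one, it contains $N\ge m^{1-\ell-\eta/2}$ variants. Then $p_{(N)}\le\alpha N/(mH_m)$ for large $m$. $\square$

### 3.3 Below the boundary

Divide both scores by $L$, and put $k_m=\log m/(\pi\sqrt{1-\rho^2})$. Up to factors bounded above and below, the densities of $w_{00}\mathbb Q_{00}$, $w_{11}\mathbb Q_{11}$ and $w_{10}\mathbb Q_{10}$ become $k_mm^{-I_0}$, $k_mm^{-I_1}$ and $k_mm^{-I}$, where

$$I_0(u,v)=q(u,v),\qquad I_1(u,v)=\beta+q(u-a,v-a),\qquad I(u,v)=\gamma+q(u-a,v).$$

Relabeling an ExSep variant creates an error in a margin. We pass this error along a chain of more abundant variants until it can be removed on the diagonal.

**Definition 3.2.** A *walk of level $\ell$* is a real sequence $u_0,\ldots,u_n$ with $n\ge2$ and $u_n=u_{n-1}$, together with types $\tau_j\in\{0,1\}$, such that $I_{\tau_j}(u_{j-1},u_j)<\ell$ for $1\le j\le n$.

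Suppose that $a<a^*$. Since $a^*$ is continuous in $\gamma$, we can fix $\gamma_0\in(\beta,\gamma)$ with $a<a^*(\beta,\gamma_0,\rho)$. Put

$$t_0=\sqrt{1-\gamma_0},\qquad \Omega=\{(u,v):q(u-a,v)\le t_0^2\}.$$

**Lemma 3.1.**

(i) If $a\le\sqrt{1-\beta}+\rho t_0$, every $\zeta\in\Omega$ has a walk of level $I(\zeta)$ of one of two kinds. Either it starts at the first coordinate of $\zeta$ with types $0,1,0,\ldots$, or it starts at the second coordinate with types $1,0,1,\ldots$.

(ii) Otherwise $\gamma>3/4$, and every $\zeta\in\Omega$ has a walk of level $\min\{I(\zeta),2I(\zeta)-1\}$ that starts at its first coordinate and has all types $0$.

*Proof.* Let $R(t)=\sqrt{\gamma_0+t^2}$ and $S(t)=\sqrt{\gamma_0-\beta+t^2}$, so that $t<S(t)\le R(t)$. By the choice of $\gamma_0$, whenever $t=\sqrt{q(x,y)}\le t_0$,

$$a+x<R(t)\quad\text{or}\quad y>a-S(t).\tag{6}$$

Taking $x=y=0$ gives $a<\sqrt{\gamma_0}$. Now fix $\zeta=(a+x,y)\in\Omega$, and write $t=\sqrt{q(x,y)}$, $R=R(t)$ and $S=S(t)$. Then

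$$|x|,|y|\le t,\qquad a<R,\qquad R^2=\beta+S^2<I(\zeta).$$

*Case (i).* Define the interval $J=\{u\in[a-S,a+t]:|u|<R\}$ and the function $V(u)=\max(\rho u,a-S)$. We claim that

$$\psi(u):=q(u,V(u))=u^2+\frac{(a-S-\rho u)_+^2}{1-\rho^2}<R^2\qquad(u\in J).\tag{7}$$

This is immediate if $\rho u\ge a-S$. Otherwise $u\ge a-S>\rho u$, so $u>0$ and $a>S$. Differentiation then shows that $\psi$ is nondecreasing on $[a-S,\infty)$. There are two possibilities.

If $a-S\le\rho t$, then $u<t$, and $\psi(u)\le\psi(t)=t^2<R^2$.

If $a-S>\rho t$, the hypothesis of (i) gives $t_1\in(t,t_0]$ with $S(t_1)+\rho t_1=a$. At the point $(t_1,\rho t_1)$ the second alternative of (6) fails, so $a^2+2at_1<\gamma_0$. The number $(a-S-\rho(a+t))_+$ is at most $(1-\rho)a$. It is also at most $(1+\rho)(t_1-t)$, since $S(\cdot)$ is 1-Lipschitz. Multiplying these bounds gives

$$\psi(u)\le\psi(a+t)\le(a+t)^2+a(t_1-t)\le t^2+a^2+2at_1<R^2.$$

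This proves (7).

Next let $\Gamma(u)=a+\rho(V(u)-a)$. For $u\in J$ we have $|V(u)-a|\le S$, and therefore

$$I_0(u,V(u))<R^2,\qquad I_1(V(u),\Gamma(u))=\beta+(V(u)-a)^2\le R^2.\tag{8}$$

So $u,V(u),\Gamma(u)$ is an allowed pair of steps, with types $0,1$.

The map $\Gamma$ is a nondecreasing contraction. It preserves $[\max(0,a-S),a]\subset J$, so its fixed point $u^*$ lies in $J$. Iterates from any point of $J$ converge monotonically to $u^*$ and hence stay in $J$. By (8), the point $(u^*,V(u^*))$ lies in

$$\Lambda=\{I_0<I(\zeta)\}\cap\{I_1<I(\zeta)\},$$

which is open, convex and symmetric. After finitely many pairs of steps we therefore reach some $u$ with $(u,V(u))\in\Lambda$.

The segment from $(u,V(u))$ to its orthogonal projection on the diagonal lies in $\Lambda$. Divide it finely by points $(s_j,s_j')$, $0\le j\le k$, and continue the walk from $s_0=u$ through $s_0',s_1,s_1',\ldots,s_k,s_k'$. All consecutive pairs lie in $\Lambda$, so they admit either type. Since $s_k=s_k'$, the walk is complete.

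It remains to enter $J$. If the first alternative of (6) holds, then $a+x\in J$, and we start there. If the second holds, then $y\in J$ and $|y-a|\le S$. We start at $y$ with a type 1 step to $a+\rho(y-a)$. This point lies between $y$ and $a$, and hence in $J$.

*Case (ii).* Applying (6) at $(t_0,\rho t_0)$ gives $a<1-t_0$. Also $a>S(t_0)>t_0$. Thus $t_0<1/2$ and $\gamma>3/4$. Put $u=a+x$ and $d=t_0-t$. Then $|u|<1-d$, and

$$2R^2-1-(1-d)^2=d(2-4t_0+d)\ge0.$$

Since $R\le1$, it follows that $u^2<2R^2-1\le R^2$. Take $u_j=\rho^ju$ for $j<n$, and $u_n=u_{n-1}$. For large $n$, every step has $I_0\le u^2$. $\square$

**Theorem 3.2. (Lower bound)** If $a<a^*$, there are null laws $\mathbb P_m'$ such that the total variation distance between $\mathbb P_m^{\otimes m}$ and $(\mathbb P_m')^{\otimes m}$ tends to zero. Thus a test of level $\alpha$ on all null laws has power at most $\alpha+o(1)$ under $\mathbb P_m$, even if it is designed for $\mathbb P_m$.

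*Proof.* Take the walk of Lemma 3.1 for each $\zeta\in\Omega$. Its inequalities are strict, so there are $\eta,b>0$, depending on $\zeta$, with two properties:

- The inequalities hold with slack $3\eta$ when each argument is moved by at most $b$.
- We have $I\ge I(\zeta)-\eta$ on the open square of half-width $b$ about $\zeta$.

Finitely many of these squares cover $\Omega$. Partition $\Omega$ into Borel pieces, each contained in one of them. None of these choices depends on $m$.

Consider one piece, and restrict $\varepsilon\mathbb Q_{10}$ to it. Let $e$ be the resulting mass, and let $eU_0$ be the margin in the coordinate at which the walk starts. For $j\ge1$, let $U_j$ be uniform on $[u_j-b,u_j+b]$. Define

$$W=e\sum_{j=1}^{n-1}(-1)^{j-1}\big(U_{j-1}\otimes U_j+U_j\otimes U_{j-1}\big)+(-1)^{n-1}e\,U_{n-1}\otimes U_{n-1}.$$

This measure is symmetric, and its margin telescopes to $eU_0$. On its support, the $j$th term has absolute density at most

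$$Ck_m\,m^{-I(\zeta)+\eta}\le Cm^{-2\eta}\,k_m\,m^{-I_{\tau_j}}.\tag{9}$$

Assign the piece to $E_0$ if its walk starts at the first coordinate, and to $E_1$ otherwise. Let $M$ be the sum of the measures $W$ for $E_0$, minus their sum for $E_1$. Then $M$ is symmetric with margin $E_0^{(1)}-E_1^{(2)}$. Let $E_2$ be the part of $\varepsilon\mathbb Q_{10}$ outside $\Omega$. The tail of the $\chi^2_2$ distribution gives

$$\delta=|E_2|=m^{-\gamma}m^{-(1-\gamma_0)}=o(1/m).$$

In case (i), the positive terms of $M$ have type 0 and the negative terms have type 1. Their number is fixed, so (9) gives $-w_{11}\mathbb Q_{11}\le M\le w_{00}\mathbb Q_{00}$ for large $m$. Lemma 2.1 supplies a null law within distance $2\delta$. The distance between the product laws is at most $2m\delta\to0$.

In case (ii), $E_1=0$ and all terms have type 0. Again $M\le w_{00}\mathbb Q_{00}$ for large $m$. The measure $N_0$ from Lemma 2.1 is therefore nonnegative and has the margins computed there. Hence

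$$\mathbb P_m'=\frac{N_0+w_{11}\mathbb Q_{11}+(w_{01}-\varepsilon)\mathbb Q_{01}}{1-\varepsilon}$$

is null. For nonnegative densities write $d_H^2(f,g)=\int(\sqrt f-\sqrt g)^2$. Each term of $M$ has bounded support, on which $I_0\le2I(\zeta)-1-3\eta$. By the left side of (9), its square divided by $\mathbb P_m$ integrates to $O(k_mm^{-1-\eta})$. Consequently,

$$\begin{aligned}
d_H^2(\mathbb P_m,\ \mathbb P_m-M)&\le\int M^2/\mathbb P_m=o(1/m),\\
d_H^2\big(\mathbb P_m-M,\ (1-\varepsilon)\mathbb P_m'\big)&\le3\delta=o(1/m),\\
d_H^2\big((1-\varepsilon)\mathbb P_m',\ \mathbb P_m'\big)&\le\varepsilon^2=o(1/m).
\end{aligned}$$

The second line bounds $d_H^2$ by the $L^1$ distance, and the third uses $\gamma>3/4$. By the triangle inequality, $d_H^2(\mathbb P_m,\mathbb P_m')=o(1/m)$. Squared Hellinger distance is subadditive over products, and $d_H$ bounds total variation. This completes the proof. $\square$

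In the one-scan problem of [3, 4], there is a region where pooling detects signals that cannot be listed. No such region exists here. Below $a^*$ no valid test detects the ExSep variants, and above it some can be listed with vanishing false discovery rate.

## 4 General marginal densities

We finally allow both scans to share arbitrary densities $f_0,f_1$, with distributions $F_0,F_1$. This includes empirical nulls and non-null densities with a larger variance. The result holds for every $m$, and the dependence is now unrestricted under the alternative too.

Fix $0<\bar\theta\le1/3$, and consider laws (1) with $\theta\le\bar\theta$. The *minimax risk* is the smallest possible sum of the worst type I error and the worst type II error for testing $w_{10}=0$ against $w_{10}\ge\varepsilon$. Define

$$\varepsilon_m=\inf_{A,B}\ \frac{F_0(A)+\bar\theta F_1(B)+1/m}{F_1(A)+F_0(B)-1},$$

where $A,B$ range over Borel sets that make the denominator positive.

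**Theorem 4.1. (Optimality of counting)** Let $K\ge2$ and $0<\varepsilon\le\bar\theta/2$. If $\varepsilon>K\varepsilon_m$, a test that counts the variants in one rectangle $A\times B$ has risk at most $6/K$. If $\varepsilon\le\varepsilon_m/K$, the minimax risk is at least $1-2/K$.

*Proof.* For the first claim, choose $A,B$ such that

$$\lambda:=m\varepsilon\big(F_1(A)+F_0(B)-1\big)\ge K\big(mF_0(A)+m\bar\theta F_1(B)+1\big),$$

and reject when the count is at least $\lambda/2$. Under the null, every variant has $h_1=0$ or $h_2=1$, so the mean count is at most $\lambda/K$. Under the alternative, the count is binomial with mean at least $\lambda\ge K$. Markov's and Chebyshev's inequalities bound the two errors by $2/K$ and $4/K$.

For the second claim, let

$$g_1=\min(\varepsilon f_1,f_0/K),\qquad g_2=\min(\varepsilon f_0,\bar\theta f_1/K).$$

With $A=\{\varepsilon f_1>f_0/K\}$ and $B=\{\varepsilon f_0>\bar\theta f_1/K\}$, the definition of $\varepsilon_m$ gives

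$$|g_1|+|g_2|=\varepsilon-\varepsilon\big(F_1(A)+F_0(B)-1\big)+\frac{F_0(A)+\bar\theta F_1(B)}K\ge\varepsilon-\frac1{Km}.$$

Scale $g_1,g_2$ down if necessary, so that $\delta=\varepsilon-|g_1|-|g_2|$ lies in $[0,1/(Km)]$. Let $\nu_1,\nu_2$ be the normalizations of $\varepsilon f_1-g_1$ and $\varepsilon f_0-g_2$, chosen arbitrarily if the mass is zero. Set

$$E_0=g_1\otimes\nu_2,\qquad E_1=\nu_1\otimes g_2,\qquad E_2=\delta\,\nu_1\otimes\nu_2.$$

Their sum has margins $\varepsilon f_1$ and $\varepsilon f_0$, so it defines $\varepsilon\mathbb Q_{10}$. Take $\mathbb Q_{01}=\mathbb Q_{10}^\top$, and let $z_1=z_2$ under $\mathbb Q_{00}$ and $\mathbb Q_{11}$. Use the weights $w_{10}=w_{01}=\varepsilon$ and $w_{11}=\bar\theta-\varepsilon$.

Then $w_{00}\ge1/2$ and $w_{11}\ge\bar\theta/2$, so $g_1\le w_{00}f_0$ and $g_2\le w_{11}f_1$. Lemma 2.1 applies with $M$ equal to $g_1-g_2$ placed on the diagonal. The laws of the two samples differ by at most $2m\delta\le2/K$ in total variation. $\square$

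**Example.** The hidden fraction can be large. Let $f_0(x)=\phi(x)$ and $f_1(x)=\phi(x-3)$, and take

$$w_{00}=0.9881,\qquad w_{11}=0.0081,\qquad w_{10}=w_{01}=0.0019.$$

Consider the extreme case in which both scores of a variant have the same noise. ExSep variants then lie at the points $(y+3,y)$, with density $0.0019\,\phi(y)$. We have

$$w_{00}\phi(y+3)+w_{11}\phi(y-3)\ge2\sqrt{w_{00}w_{11}}\,e^{-9/2}\phi(y)>0.0019\,\phi(y).$$

They can therefore be split so that $E_0^{(1)}\le w_{00}f_0$, $E_1^{(2)}\le w_{11}f_1$ and $\delta=0$. Lemma 2.1, with $M$ on the diagonal, shows that the law is null. Yet 19% of the variants associated with $Y$ are ExSep variants.

In the settings of Sections 3 and 4, no valid test improves on well-chosen thresholds in the detection boundary or, beyond a constant factor, in the minimax ExSep fraction. A larger gain requires information about the joint law of the scores, as Lemma 2.2 illustrates. These optimality results assume that the two scans share their null and non-null densities. For unequal means Theorem 2.1 still applies, but we have not determined the sharp boundary.
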